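# Weight Decay Contracts: A Short Proof of the Nonparametric Rate for Overparametrized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wang, Lin and Cheng showed that a wide one-hidden-layer ReLU network, trained on noisy data by $\ell_2$-regularized gradient descent (GD), approaches kernel ridge regression with the neural tangent kernel. They deduced that its squared $L_2$ error is $O_{\mathbb P}(n^{-d/(2d-1)})$. We give a short, self-contained proof of both statements. Each GD step is exactly a kernel step, at training and test points alike, once the derivative of the ReLU is replaced by a secant slope. Weight decay contracts the resulting error recursion, so one induction controls the whole trajectory. The ridge estimator is handled by a leave-one-out identity and a trace inequality. Markov's inequality is the only tail bound used. The proof covers every input distribution on the sphere and all noise of finite variance, with no condition on the smallest eigenvalue of the kernel matrix.

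## 1 INTRODUCTION

A sufficiently wide neural network trained by gradient descent (GD) behaves like a kernel method, whose kernel is known as the neural tangent kernel (NTK) (Jacot et al., 2018). Such a network can fit noise as well as signal, so its statistical accuracy depends on how training is regularized. A standard setting for this question is the regression model

$$y_i=f^*(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with inputs on the unit sphere $\mathbb S^{d-1}$ and $f^*$ in the reproducing kernel Hilbert space (RKHS) of the NTK.

The main result of Hu et al. (2021) concerns GD with an $\ell_2$ penalty and has two parts. Their Theorem 5.1 shows that the trajectory approaches kernel ridge regression. Their Theorem 5.2 gives the squared $L_2$ rate $n^{-d/(2d-1)}$, which is the minimax rate for uniform inputs. The proof runs separate recursions for the loss, the predictions and the weights. It then reaches test points through a linearized network and a five-term expansion of the weights. The statistical part uses spherical harmonics, entropy numbers of Sobolev balls and two empirical process theorems.

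This paper proves both theorems in full by a shorter route.

- We write one GD step as an exact identity between functions on the sphere. A single error recursion then serves training and test points, and no linearized network or expansion of the weights is needed.
- We bound the risk of kernel ridge regression using finite Gram matrices only. The exponent comes from the Lipschitz behavior of the NTK at the diagonal, so its spectrum is never computed.
- We obtain the conclusions under weaker hypotheses. The inputs need not be uniform, the step size can be as large as $1/n$, and the smallest eigenvalue of the NTK matrix plays no role.

No result from the cited papers is used in the proofs.

## 2 RELATED WORKS

**Neural Tangent Kernel.** The induction in which bounded residuals limit the movement of each neuron, and limited movement keeps the kernel stable, comes from Du et al. (2018); see also Arora et al. (2019). Hu et al. (2021) adapt it to weight decay by measuring movement from the shrunken initialization and centering the predictions at the ridge solution. We keep both of their ideas. Lee et al. (2019) use a mean value form of the GD step for smooth activations. Lewkowycz and Gur-Ari (2020) and Pracher et al. (2026) use homogeneity to express weight decay in function space under gradient flow. Our one-step identity combines these two devices for the ReLU in discrete time.

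Suh et al. (2022) extend the result of Hu et al. to deep networks. Lee et al. (2020) relate regularized training to ridge regression when the penalty is at most of order $m^{-1/2}$, up to logarithms, where $m$ is the width. The penalty needed here grows with $n$. For GD stopped early and without a penalty, Yang and Li (2024) and Zhou et al. (2026) obtain sharp rates for general input distributions, with widths that do not depend on the smallest Gram eigenvalue. Those results concern a different algorithm, and their proofs use uniform approximation of the kernel over the input space. Second moments at fixed pairs of inputs suffice here.

**Nonparametric Regression.** The leave-one-out identity for ridge estimators is classical (Craven and Wahba, 1979), and Zhang (2003) derives risk bounds for kernel methods by leave-one-out arguments. The work closest to our statistical argument is that of Mourtada and Rosasco (2022), who combine exchangeability, the Sherman–Morrison formula and operator convexity. We use their exchangeability idea in Gram matrix form. Because our trace bound holds for every configuration of points, covariance operators and operator convexity can be dropped.

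Bounding the spectrum of a Hölder kernel by covering its domain is also an old idea (Kühn, 1987; Cobos and Kühn, 1990). Recent versions in learning theory appear in Takhanov (2026) and Kharel et al. (2026), and Lemma 1 below is a bound of the same kind. It replaces the harmonic analysis that Hu et al. adapt from Bietti and Mairal (2019).

## 3 PRELIMINARIES

**Notation.** Fix $d\ge2$. The inputs $x_i$ are i.i.d. from an arbitrary distribution $P$ on $\mathbb S^{d-1}$. The noises $\epsilon_i$ are i.i.d. and independent of the inputs, with mean zero and variance $\sigma^2<\infty$.

The symbol $\|\cdot\|_2$ denotes the $L_2(P)$ norm of a function, the Euclidean norm of a vector, or the operator norm of a matrix. For $v\in\mathbb R^n$, put $\|v\|_n=\|v\|_2/\sqrt n$. We write $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. For a function $g$ of two inputs, $g(x,X)$ is the row vector $(g(x,x_i))_{i\le n}$ and $g(X,X)$ is the matrix $(g(x_i,x_l))_{i,l\le n}$. Asymptotic notation refers to $n\to\infty$.

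**Neural Network Setup.** With $z_+=\max\{z,0\}$, the network is

$$f_{W,a}(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,(w_r^\top x)_+ .$$

The initial weights $w_r(0)\sim N(0,\tau^2I_d)$ and the signs $a_r\sim\mathrm{unif}\{-1,1\}$ are independent of one another and of the data. Only $W=(w_1,\dots,w_m)$ is trained.

**Gradient Descent.** At iteration $j$, write

$$f_j=f_{W(j),a},\qquad u(j)=(f_j(x_i))_{i\le n},\qquad \mathbb I_{r,j}(x)=\mathbb I\{w_r(j)^\top x\ge0\}.$$

Let $Z(j)\in\mathbb R^{md\times n}$ have $(r,i)$ block $m^{-1/2}a_r\mathbb I_{r,j}(x_i)x_i$. The squared loss is $\Phi(W(j))=\frac12\|y-u(j)\|_2^2$. Its gradient in the stacked weight vector $\mathrm{vec}(W)$ is taken to be $Z(j)(u(j)-y)$.

**Kernel Ridge Regression with NTK.** For unit vectors $x,x'$ at angle $\theta$, and $w\sim N(0,I_d)$, let

$$p(x,x')=\mathbb P(w^\top x\ge0,\ w^\top x'\ge0)=\frac{\pi-\theta}{2\pi},\qquad h(x,x')=x^\top x'\,p(x,x').\tag{2}$$

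The positive semidefinite kernel $h$ is the NTK. We denote its RKHS by $\mathcal N$ and assume that $f^*$ is a fixed element of $\mathcal N$. With $H=h(X,X)$, the ridge estimator with penalty $\nu>0$ is

$$\hat f(x)=h(x,X)(H+\nu I)^{-1}y.\tag{3}$$

The next lemma is all that we need to know about the complexity of $\mathcal N$.

**Lemma 1.** *Let $K$ be the Gram matrix of $h$ at any $N$ points of $\mathbb S^{d-1}$, and let $0<\nu\le N$. Then, for a constant $C_d$ depending only on $d$,*

$$\operatorname{tr}\big(K(K+\nu I)^{-1}\big)\le C_d\,(N/\nu)^{(d-1)/d}.$$

A leave-one-out identity turns this into a risk bound.

**Theorem 2.** *If $\nu\asymp n^{(d-1)/(2d-1)}$, then*

$$\mathbb E\|\hat f-f^*\|_2^2=O\big(n^{-d/(2d-1)}\big),\qquad \mathbb E\|\hat f\|_{\mathcal N}^2=O(1).$$

## 4 $\ell_2$-REGULARIZED GRADIENT DESCENT

Given step sizes $\eta_1,\eta_2>0$ and a penalty $\mu>0$, the algorithm of Hu et al. (2021) is

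$$\mathrm{vec}(W(j+1))=(1-\eta_2\mu)\,\mathrm{vec}(W(j))+\eta_1Z(j)(y-u(j)).\tag{4}$$

Define

$$q=1-\eta_2\mu,\qquad \nu=\frac{\eta_2}{\eta_1}\mu,\qquad \lambda=\frac\nu n,\tag{5}$$

and from now on use this $\nu$ in (3). Under the hypotheses below, $\lambda\asymp n^{-d/(2d-1)}$ is the target rate.

**Theorem 3.** *Suppose that $\mu\asymp n^{(d-1)/(2d-1)}$, $\eta_1\asymp\eta_2$, $\eta_1\le1/n$ and $\tau=O(1)$. Let the width $m$ and the iteration number $k$ satisfy*

$$\frac{n^2}{\tau\sqrt m}\le q^{2k}\le\lambda^4.\tag{6}$$

*Then*

$$\big\|u(k)-H(H+\nu I)^{-1}y\big\|_2=O_{\mathbb P}(\sqrt n\,q^k),\tag{7}$$

$$\big\|\mathrm{vec}(W(k))-q^k\,\mathrm{vec}(W(0))\big\|_2=O_{\mathbb P}(1),\tag{8}$$

$$\max_{0\le j\le k}\Phi(W(j))/n=O_{\mathbb P}(1).\tag{9}$$

Bounds (7) and (8) are the first two conclusions of Theorem 5.1 of Hu et al. Their ridge parameter $C\mu$ is our $\nu$, with $C=\eta_2/\eta_1$ as in their proof. Bound (9) implies their third conclusion, $\Phi(W(j))/n\le q^j\Phi(W(0))/n+O_{\mathbb P}(1)$, simultaneously for all $j\le k$.

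**Remark (The hypotheses).** Hu et al. assume $\eta_1\asymp\eta_2=o(n^{-(3d-1)/(2d-1)})$, which gives $\eta_1\le1/n$ for large $n$. They also require

$$m\ge\tau^{-2}\mathrm{poly}(n,1/\lambda_0),\qquad \log\mathrm{poly}_1(n,\tau,1/\lambda_0)\lesssim\eta_2\mu k\lesssim\log\mathrm{poly}_2(\tau,1/n,\sqrt m),$$

where the polynomials are unspecified and $\lambda_0$ is a high-probability lower bound on the smallest eigenvalue of $H$. Condition (6) is an explicit requirement of this form that does not involve $\lambda_0$. Indeed, $e^{-2s}\le1-s\le e^{-s}$ on $[0,1/2]$, so for large $n$ it holds whenever

$$2\log n\le\eta_2\mu k\le\tfrac14\log\big(\tau\sqrt m/n^2\big).$$

Since $\lambda\gtrsim n^{-2/3}$, some $k$ satisfies (6) as soon as $m\ge\tau^{-2}n^{10}$ and $n$ is large. The left inequality in (6) is weaker than the condition $q^{2k}\ge n^3/(\mu^2\tau\sqrt m)$ imposed in their proof of (7).

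The recursion that proves Theorem 3 also holds away from the training points, where it gives Theorem 5.2 of Hu et al.

**Theorem 4.** *Under the hypotheses of Theorem 3, $\|f_{W(k),a}-\hat f\|_2=O_{\mathbb P}(\lambda\log n)$, and*

$$\|f_{W(k),a}-f^*\|_2^2=O_{\mathbb P}\big(n^{-d/(2d-1)}\big).$$

## 5 CONCLUSION AND DISCUSSION

Two elementary facts account for the rate of $\ell_2$-regularized GD. First, the ReLU is homogeneous, so shrinking the weights by $q$ shrinks the network function by $q$. This supplies the contraction that unregularized analyses often take from the smallest eigenvalue of $H$. Second, the NTK falls off at most linearly from the diagonal of a $(d-1)$-dimensional sphere, which fixes the exponent.

We have not optimized the width. The upper limit on $k$ ensures that the shrunken initialization still determines most activation patterns, and our argument does not address the conjecture of Hu et al. that this limit can be removed. Their lower bounds for unregularized GD, and the minimax lower bound for the function class, are separate statements that we do not reprove.

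---

# Supplementary Materials

## A More notation

Let $\alpha=(H+\nu I)^{-1}y$, and let $\hat u=H\alpha$ be the vector of values of $\hat f$ at the training points. Then

$$y-\hat u=\nu\alpha,\qquad \|\hat f\|_{\mathcal N}=\|H^{1/2}\alpha\|_2,\qquad \|\hat u\|_n\le\|y\|_n.\tag{10}$$

Since $h(x,x)=1/2$, every $g\in\mathcal N$ satisfies $\sup_x|g(x)|\le\|g\|_{\mathcal N}$. Along the trajectory, write

$$\xi(j)=y-u(j),\qquad e(j)=u(j)-\hat u,\qquad \gamma=n\eta_1 .$$

We always take $n$ large enough that $1\le\nu\le n/2$.

## B Proof of Lemma 1

If $x$ and $x'$ are at angle $\theta$, then (2) gives

$$\frac12-h(x,x')=\frac{1-\cos\theta}2+\frac{\theta\cos\theta}{2\pi}\le\theta .$$

Put $\delta=(\nu/N)^{1/d}\le1$. Partition the sphere into at most $c_d\delta^{1-d}$ cells of angular diameter at most $\delta$, for instance by radially projecting a grid on the surface of $[-1,1]^d$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ that averages the coordinates whose points lie in the same cell. Its entries are nonnegative, its rows sum to one, and its trace is the number of occupied cells. The matrix $A=K(K+\nu I)^{-1}$ satisfies both $A\preceq I$ and $A\preceq K/\nu$. Hence

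$$\begin{aligned}
\operatorname{tr}A&=\operatorname{tr}(A\Pi)+\operatorname{tr}(A(I-\Pi))\le\operatorname{tr}\Pi+\frac1\nu\operatorname{tr}(K(I-\Pi))\\
&=\operatorname{tr}\Pi+\frac1\nu\sum_{i,l}\Pi_{il}\Big(\frac12-K_{il}\Big)\le c_d\delta^{1-d}+\frac{N\delta}\nu=(c_d+1)\Big(\frac N\nu\Big)^{(d-1)/d}.\qquad\blacksquare
\end{aligned}$$

## C Proof of Theorem 2

For the given $\nu$ and $N\in\{n,n+1\}$, the bound in Lemma 1 is $O(\nu)$.

We also use the following fact. If $K$ is the Gram matrix at finitely many points $s_i$, then

$$(f^*(s_i))_i=K^{1/2}c\quad\text{for some }c\text{ with }\|c\|_2\le\|f^*\|_{\mathcal N}.\tag{11}$$

To see this, let $\sum_i\beta_ih(\cdot,s_i)$ be the orthogonal projection of $f^*$ onto the span of the functions $h(\cdot,s_i)$. It agrees with $f^*$ at each $s_i$, so $c=K^{1/2}\beta$ works.

**The RKHS norm.** By (11), $y=H^{1/2}c+\epsilon$. Averaging over the noise and using (10),

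$$\mathbb E_\epsilon\|\hat f\|_{\mathcal N}^2=\|H(H+\nu I)^{-1}c\|_2^2+\sigma^2\operatorname{tr}\big(H(H+\nu I)^{-2}\big)\le\|f^*\|_{\mathcal N}^2+\frac{\sigma^2}\nu\operatorname{tr}\big(H(H+\nu I)^{-1}\big).$$

By Lemma 1, this is $O(1)$ uniformly in the inputs.

**The risk.** Draw $x_0\sim P$ independently of the data. Let $K$ be the Gram matrix at $x_0,\dots,x_n$, and put

$$v=(f^*(x_i))_{i=0}^n,\qquad B=\nu(K+\nu I)^{-1},\qquad A=I-B=K(K+\nu I)^{-1}.$$

By the definition of $\alpha$,

$$(K+\nu I)\begin{pmatrix}0\\ \alpha\end{pmatrix}=\begin{pmatrix}\hat f(x_0)\\ y\end{pmatrix}=v+\begin{pmatrix}\hat f(x_0)-f^*(x_0)\\ \epsilon\end{pmatrix}.$$

Multiplying by $B$ and reading coordinate $0$ gives the leave-one-out identity

$$B_{00}\big(\hat f(x_0)-f^*(x_0)\big)=-(Bv)_0+\sum_{i=1}^nA_{0i}\epsilon_i .$$

Here $B_{00}=1-A_{00}\ge1-K_{00}/\nu\ge1/2$, and $\sum_{i\ge1}A_{0i}^2\le(A^2)_{00}\le A_{00}$. Square the identity, average over the noise, and use the exchangeability of $x_0,\dots,x_n$:

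$$\mathbb E\|\hat f-f^*\|_2^2\le4\,\mathbb E\big[(Bv)_0^2+\sigma^2A_{00}\big]=\frac4{n+1}\,\mathbb E\big[\|Bv\|_2^2+\sigma^2\operatorname{tr}A\big].$$

Since $\nu^2t/(t+\nu)^2\le\nu$ for $t\ge0$, (11) gives $\|Bv\|_2^2\le\nu\|f^*\|_{\mathcal N}^2$. Lemma 1 gives $\operatorname{tr}A=O(\nu)$. The risk is therefore $O(\nu/n)=O(n^{-d/(2d-1)})$. $\blacksquare$

## D Proofs of main theorems in Section 4

Since $\gamma\le1$ and $\lambda\le1/2$, we have $q=1-\gamma\lambda\ge1/2$. Also $\|H\|_2\le\operatorname{tr}H=n/2$. Thus

$$\|qI-\eta_1H\|_2\le q,\qquad \gamma\sum_{j\ge0}q^j=\frac1\lambda .\tag{12}$$

Set $\rho=\lambda q^k$. Call $W(j)$ *aligned* if

$$\|w_r(j)-q^jw_r(0)\|_2<q^j\rho\tau\qquad\text{for all }r.$$

The following functions depend only on the initialization:

$$p_\pm(x,x')=\frac1m\#\big\{r:\ w_r(0)^\top x\ge\pm\rho\tau\ \text{ and }\ w_r(0)^\top x'\ge\pm\rho\tau\big\},\qquad \Delta=|p_+-p|+|p_--p|.$$

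We need one lemma, which is proved in Appendix E.

**Lemma 5.**

*(a) For all fixed $x,x'\in\mathbb S^{d-1}$, $\ \mathbb E\,\Delta(x,x')^2\le4\rho^2+1/m$.*

*(b) Suppose that $W(j)$ and $W(j+1)$ are aligned. Then there is a function $h_j$ with $|h_j-h|\le\Delta$ everywhere such that*

$$f_{j+1}(x)=qf_j(x)+\eta_1h_j(x,X)\,\xi(j)\qquad\text{for every }x\in\mathbb S^{d-1}.\tag{13}$$

*Moreover, $|Z(j)^\top Z(j)-H|\le\Delta(X,X)$ entrywise.*

By (10) and $\eta_1\nu=1-q$, the ridge estimator satisfies $\hat f=q\hat f+\eta_1h(\cdot,X)(y-\hat u)$. Subtracting this from (13) gives the recursion on which both theorems rest:

$$f_{j+1}-\hat f=q(f_j-\hat f)-\eta_1h(\cdot,X)\,e(j)+\eta_1(h_j-h)(\cdot,X)\,\xi(j).\tag{14}$$

### D.1 Proof of Theorem 3

We first fix an event of high probability. The rest of the argument is deterministic.

**The event.** The left inequality in (6) says that

$$\lambda\sqrt m\cdot q^k\rho\tau=\lambda^2q^{2k}\tau\sqrt m\ge\nu^2.\tag{15}$$

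Since $\nu\to\infty$ and $\lambda q^k\tau=O(1)$, we have $1/m\le\rho^2$ for large $n$. Define

$$D=\frac1n\|\Delta(X,X)\|_F,\qquad D'=\Big(\int\|\Delta(x,X)\|_n^2\,dP(x)\Big)^{1/2}.$$

The initialization is independent of the inputs, so Lemma 5(a) bounds both $\mathbb ED^2$ and $\mathbb ED'^2$ by $5\rho^2$. Also $\mathbb E\|y\|_n^2=O(1)$, and the independent signs $a_r$ give $\mathbb Ef_0(x)^2=\tau^2/2$ for every $x$. Together with (10) and Theorem 2, this shows that the six quantities

$$D/\rho,\quad D'/\rho,\quad\|y-\hat u\|_n,\quad\|e(0)\|_n,\quad\|\hat f\|_{\mathcal N},\quad\|f_0-\hat f\|_2$$

have bounded second moments. By Markov's inequality, they are all at most $L$ with probability $1-O(L^{-2})$, uniformly for large $n$.

It therefore suffices to fix $L\ge1$, work on this event, and prove the bounds for large $n$ with constants depending on $L$. We take $n$ so large that $\nu^2>3L$ and $3L\lambda^2\le1$.

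**The induction.** We claim that for $0\le l\le k$,

$$W(l)\text{ is aligned},\qquad\|\xi(l)\|_n\le3L,\qquad\|e(l)\|_n\le4L^2q^l.\tag{16}$$

This holds for $l=0$. Let $1\le l\le k$ and assume it for all $j<l$.

By (4), $\|w_r(j+1)-qw_r(j)\|_2\le\gamma\|\xi(j)\|_n/\sqrt m$. Summing with (12) and then using (15),

$$\|w_r(l)-q^lw_r(0)\|_2\le\frac{3L}{\lambda\sqrt m}<q^k\rho\tau\le q^l\rho\tau .$$

So $W(l)$ is aligned, and (14) holds for every $j<l$. At the training points it reads

$$e(j+1)=(qI-\eta_1H)\,e(j)+\eta_1(h_j-h)(X,X)\,\xi(j).$$

The matrix $(h_j-h)(X,X)$ has Frobenius norm at most $nD$. Hence $\|e(j+1)\|_n\le q\|e(j)\|_n+3L\gamma D$, and

$$\|e(l)\|_n\le Lq^l+\frac{3LD}\lambda\le Lq^l+3L^2q^k .$$

The right side is at most $4L^2q^l$. It is also at most $2L$, because $3Lq^k\le3L\lambda^2\le1$. Therefore $\|\xi(l)\|_n\le\|y-\hat u\|_n+\|e(l)\|_n\le3L$. This proves (16), and with it (7) and (9).

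We record one consequence of (16):

$$S:=\gamma\sum_{j<k}q^{k-1-j}\|e(j)\|_n\le8L^2\gamma kq^k\le\frac{8L^2}\lambda\,q^k\log\frac1{q^k}\le16L^2\lambda\log\frac1\lambda .\tag{17}$$

The first inequality uses $q\ge1/2$, and the second uses $\gamma\lambda=1-q\le\log(1/q)$. The third holds because $q^k\le\lambda^2\le1/4$ and $t\log(1/t)$ increases on $(0,1/4]$.

**The weights.** For $j<k$, Lemma 5(b) gives

$$\|Z(j)\xi(j)\|_2^2\le\|H^{1/2}\xi(j)\|_2^2+n^2D\|\xi(j)\|_n^2 .$$

By (10), $\xi(j)=\nu\alpha-e(j)$, and so

$$\eta_1\|Z(j)\xi(j)\|_2\le\gamma\big(\lambda\|\hat f\|_{\mathcal N}+\|e(j)\|_n+3L\sqrt D\big).$$

Unrolling (4) and using (12),

$$\big\|\mathrm{vec}(W(k))-q^k\,\mathrm{vec}(W(0))\big\|_2\le\|\hat f\|_{\mathcal N}+S+\frac{3L\sqrt D}\lambda .$$

By (17) and $D\le L\rho\le L\lambda^3$, the right side is at most $L+o(1)$. This proves (8). $\blacksquare$

### D.2 Proof of Theorem 4

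Work on the same event and unroll (14) at an arbitrary point $x$. Using $|h|\le1$, the Cauchy–Schwarz inequality, (12) and (16), we get

$$|f_k(x)-\hat f(x)|\le q^k|f_0(x)-\hat f(x)|+S+\frac{3L}\lambda\|\Delta(x,X)\|_n .$$

Take $L_2(P)$ norms. Since $D'\le L\lambda q^k$ and $q^k\le\lambda^2$, (17) gives

$$\|f_k-\hat f\|_2\le Lq^k+S+3L^2q^k\le4L^2\lambda^2+16L^2\lambda\log(1/\lambda).$$

This is the first claim. Combining it with Theorem 2 and Markov's inequality,

$$\|f_k-f^*\|_2^2\le2\|f_k-\hat f\|_2^2+2\|\hat f-f^*\|_2^2=O_{\mathbb P}(\lambda^2\log^2n+\lambda)=O_{\mathbb P}\big(n^{-d/(2d-1)}\big).\qquad\blacksquare$$

## E Proof of Lemma 5

**(a)** Each $p_\pm(x,x')$ is an average of $m$ i.i.d. indicators, so its variance is at most $1/(4m)$. The variables $w_r(0)^\top x/\tau$ and $w_r(0)^\top x'/\tau$ are standard normal. Moving both thresholds from $0$ to $\pm\rho$ therefore changes the probability in (2) by at most $2\rho/\sqrt{2\pi}\le\rho$. Hence $\mathbb E(p_\pm-p)^2\le\rho^2+1/(4m)$. Now use $\Delta^2\le2(p_+-p)^2+2(p_--p)^2$.

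**(b)** For a neuron $r$ and an input $x$, put $z=q\,w_r(j)^\top x$ and $z'=w_r(j+1)^\top x$. The secant slope

$$s_r(x)=\int_0^1\mathbb I\{z+t(z'-z)\ge0\}\,dt\in[0,1]$$

satisfies $z'_+-z_+=s_r(x)(z'-z)$. By homogeneity, $z_+=q\,(w_r(j)^\top x)_+$, and by (4),

$$z'-z=\frac{\eta_1a_r}{\sqrt m}\sum_{i=1}^n x^\top x_i\,\mathbb I_{r,j}(x_i)\,\xi_i(j).$$

Multiply the secant identity by $a_r/\sqrt m$ and sum over $r$. Since $a_r^2=1$, this gives (13) with

$$h_j(x,x')=x^\top x'\cdot\frac1m\sum_{r=1}^ms_r(x)\,\mathbb I_{r,j}(x').$$

Now use alignment. If $w_r(0)^\top x\ge\rho\tau$, then $z$ and $z'$ are both positive, so $s_r(x)=\mathbb I_{r,j}(x)=1$. If $w_r(0)^\top x<-\rho\tau$, then both are negative, so $s_r(x)=\mathbb I_{r,j}(x)=0$. Consequently the two averages

$$\frac1m\sum_{r=1}^ms_r(x)\,\mathbb I_{r,j}(x')\qquad\text{and}\qquad\frac1m\sum_{r=1}^m\mathbb I_{r,j}(x)\,\mathbb I_{r,j}(x')$$

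both lie between $p_+(x,x')$ and $p_-(x,x')$, and hence within $\Delta(x,x')$ of $p(x,x')$. Multiply them by $x^\top x'\in[-1,1]$. The first gives $|h_j-h|\le\Delta$. The second, at $(x,x')=(x_i,x_l)$, gives the bound on the $(i,l)$ entry of $Z(j)^\top Z(j)-H$. $\blacksquare$
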